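# The determination of all least quantile of squares regression lines in subcubic expected time

Claude

*Autonomous unpublished manuscript*

**Abstract** Carrizosa and Plastria showed how to find a least quantile of squares regression line for every quantile in time cubic in the number of distinct observations. We give a randomized algorithm, whose output is always exact, that does so for any $N$ points of the real plane, counted with multiplicity, in expected time $O(N^{2.891})$ and nearly quadratic space. A variant takes expected time $O(N^{2.946})$ and space $O(N)$.

These exponents use the 2026 bounds for rectangular matrix multiplication. Strassen's algorithm already makes both variants subcubic.

*Keywords:* Least median of squares regression; Robust regression; Sweep-line technique; Levels in arrangements; Fast matrix multiplication

## 1. Introduction

Let $(x_1,y_1),\ldots,(x_N,y_N)$ be a sample in $\mathbb R^2$, repetitions being allowed. For $1\le m\le N$, let $Q_m(a,b)$ be the $m$th smallest of the squared residuals $(y_q-ax_q-b)^2$, and put
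$$Q_m^*=\min_{(a,b)\in\mathbb R^2}Q_m(a,b).$$
A line $y=ax+b$ attaining this minimum is an *$m/N$-minquantile line*, or least quantile of squares line (Rousseeuw and Leroy, 1987). The median case is the estimator of Rousseeuw (1984).

For a single quantile and points in general position, the sweep-line method of Souvaine and Steele (1987) was brought down to $O(N^2)$ time by Edelsbrunner and Souvaine (1990). Erickson et al. (2006) give extensions to higher dimension and conditional lower bounds. Carrizosa and Plastria (1995, Theorem 3) treat all quantiles in one sweep, in $O(n^3)$ time and $O(n)$ space apart from the output, where $n$ is the number of distinct points. We know of no bound $O(N^{3-\varepsilon})$ for this problem.

The one-dimensional analogue is a $(\min,+)$-convolution, for which Alman and Vassilevska Williams (2026) recently broke the quadratic barrier. Their paper leaves open the detection of three collinear points, which for distinct abscissae is the single question whether $Q_3^*=0$. We do not use their algorithms.

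Our aim is to show that the quantiles can share a polynomial part of their work. For every sample, with no assumption of general position, we find all the values $Q_m^*$ and a minquantile line for each of them:

(a) in expected time $O(N^{2.891})$ and space $\tilde O(N^2)$ (Theorem 2);

(b) in expected time $O(N^{2.946})$ and space $O(N)$ (Theorem 3).

Here $\tilde O$ hides powers of $\log N$, and expectations refer only to the random choices of the algorithm. We work on the real RAM, and apply rounding only to integers of $O(\log N)$ bits. Since $N$ counts repetitions, these bounds improve on $O(n^3)$ when $N=O(n)$, in particular for distinct points, but not for arbitrarily large frequencies.

Throughout, $\mu\in[3,4)$ is a constant such that an $s^2\times s$ matrix can be multiplied by an $s\times s$ matrix in $O(s^\mu)$ operations, by a bilinear algorithm over $\mathbb Q$. Any $\mu<4$ above the rectangular exponent $\omega(1,2,1)$ will do. Building on OpenAI (2026), Uznański (2026) proved that $\omega(1,k,1)\le 1+k+1/(4k)$ for $k\ge1$; see also Amanov et al. (2026). Hence $\omega(1,2,1)\le 25/8$. The earlier bound of Alman et al. (2025) is $3.250035$. We write
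$$\lambda=(20+\mu)/8 .$$

## 2. Minquantile lines and levels

Associate with observation $q$ the line $\ell_q(a)=y_q-ax_q$. The *level* $L_j(a)$ is the $j$th smallest of the values $\ell_q(a)$, and is $+\infty$ if $j$ exceeds the number of lines.

**Definition 1.** A *probe* is a triple $v=(a_v,b_v,i_v)$ with $a_v,b_v\in\mathbb R$ and $i_v\in\{0,\ldots,N-1\}$. Its *profile* is
$$d_v(m)=L_{i_v+m}(a_v)-b_v,\qquad 1\le m\le N .$$
The probe is *exact* if $b_v=L_{i_v+1}(a_v)$. In the *level problem of size $N$*, at most $N$ lines and $O(N^2)$ probes are given. For every $m$ we must find $\min_v d_v(m)$ and, if this is finite, a probe attaining it.

**Lemma 1.** *Take a set of exact probes that contains $(a,L_j(a),j-1)$ whenever $1\le j\le N$ and $a$ is $0$ or a breakpoint of $L_j$. Let $D_m=\min_v d_v(m)$, and let $D'_m$ be obtained in the same way from the reflected sample $(x_q,-y_q)$. Then*
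$$Q_m^*=\min(D_m,D'_m)^2/4 .$$
*If $d_v(m)=D_m\le D'_m$, then $y=a_vx+b_v+D_m/2$ is an $m/N$-minquantile line. If $D_m'<D_m$, one is obtained in this way from the reflected sample and reflected back.*

**Proof.** For fixed $a$, the best intercept is the midpoint of a shortest interval containing $m$ of the values $\ell_q(a)$. Thus $2\sqrt{Q_m^*}$ is the minimum of $L_{i+m}(a)-L_{i+1}(a)$ over $a$ and $0\le i\le N-m$. Every finite $d_v(m)$ is one of these differences.

Each difference is nonnegative and piecewise linear in $a$. So it is either constant or minimized at a breakpoint of one of the two levels. Constant differences and breakpoints of the lower level are accounted for in $D_m$. Reflection replaces $L_j(a)$ by $-L_{N+1-j}(-a)$, so breakpoints of the upper level are accounted for in $D'_m$. □

**Example.** For the ten observations used by Carrizosa and Plastria (1995), the levels at $a=4/3$ are
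$$-\tfrac{20}3,\ -\tfrac73,\ -\tfrac23,\ -\tfrac23,\ 0,\ 0,\ 0,\ 0,\ \tfrac13,\ \tfrac13 .$$
The probe $(4/3,0,4)$ has $d_v(6)=1/3$. It yields their line $y=4x/3+1/6$, with $Q_6=1/36$.

We shall *sweep* several families of nonvertical lines. Given $h$ lines, start from their order from bottom to top near $-\infty$. Keep in a heap the adjacent pairs whose lower member has the larger slope, and repeatedly exchange a pair with leftmost intersection. No pair is exchanged twice, so this takes $O(h^2\log h)$ time and $O(h)$ working space, even with concurrent or repeated lines.

The successive orders are called *instants*. Each is a valid sorting on a closed interval of abscissae, and these intervals cover $\mathbb R$ from left to right. The *instant of an abscissa* is the first one whose interval contains it.

A breakpoint of $L_j$ occurs only at an exchange involving position $j$. One sweep therefore supplies $O(N^2)$ probes as required in Lemma 1.

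We also need to divide the positions into bands. Let $H\ge h$ be a power of two and fix an integer $e$. For each power of two $W\le H$, the *walls of width $W$* are the gaps between positions $z$ and $z+1$ with $z\equiv e\pmod W$. They cut the positions into *bands* of $W$ positions, the first and last possibly being shorter.

Let $X_W$ be the number of exchanges across these walls. For $e$ uniform in $\{0,\ldots,H-1\}$, the mean of $\sum_W WX_W$ is at most $h^2(1+\log_2H)$. By counting the exchanges at each gap and trying every $e$, we may thus assume that
$$X_W\le h^2(1+\log_2 H)/W\quad\text{for all }W. \tag{1}$$

A line *visits* a band during an interval of instants if it occupies a position of the band at one of them. If at most $W$ exchanges cross the walls of the band within the interval, at most $2W$ lines visit it. Every other line stays on one side of the band throughout the interval.

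## 3. Two auxiliary constructions

The first construction describes the relation "below" between points and lines by Cartesian products, as in Katz and Sharir (1997). It is a sweep-line form of the hierarchical cuttings of Chazelle (1993), with levels as cell boundaries in the spirit of Matoušek (1990). What matters here is that it can be made to respect a colouring of the points by abscissa at little cost.

**Lemma 2.** *Let $w\le M$ be powers of two and let $G\ge M/w$. Let $V$ be a family of at most $M$ nonvertical lines. Let $F$ be a family of points coloured by $1,\ldots,G$, no point lying to the right of a point of higher colour.*

*In time and space $\tilde O(GM+M^2+|F|w)$ one can construct a list $E\subset F\times V$ and a collection of boxes $F_c\times V_c\subset F\times V$, each with a width $W\in\{w,2w,4w,\ldots,M\}$, such that:*

(i) *$f$ lies strictly below $v$ if and only if $(f,v)$ belongs to $E$ or to a box;*

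(ii) *in a box of width $W$, the points have a single colour and $|V_c|\le4W$;*

(iii) *there are $\tilde O(GM/W)$ boxes of width $W$. Each point occurs in at most one of them, and the points of a given abscissa and colour occur in $O(M/W)$ of them altogether.*

**Proof.** Sweep $V$, and choose walls satisfying (1) with $H=M$. We build a tree of *tiles*, each consisting of a band and an interval of instants. The root has all positions and all instants, and is given width $2M$.

To form the children of a tile of width $2W$, where $W\ge w$, split its band into at most two bands of width $W$. For each of them, cut the interval of instants at every $W$th exchange across its walls. A tile of width $W$ is then visited by at most $2W$ lines. The number $T_W$ of such tiles satisfies
$$T_W\le 2T_{2W}+2X_W/W,$$
so that $T_W=\tilde O(M^2/W^2)$ by (1).

Consider $f\in F$ at the instant $\tau$ of its abscissa. The lines strictly above $f$ are those in positions $j,j+1,\ldots$ for some $j$, found by binary search. Discard $f$ if there are none. Otherwise assign $f$ to the tile of each width that contains $(j,\tau)$. These tiles form a path from the root to a leaf. Put in $E$ the pairs $(f,v)$ such that $v$ visits this leaf and is strictly above $f$.

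For each tile other than the root, and each colour occurring among its points, form a box. Its points are those of the tile that have this colour. Its lines are those that visit the parent and stay above the band of the tile throughout the interval of the tile. This gives (ii).

All lines of a box are strictly above all its points. Conversely, let $v$ be strictly above $f$ with $(f,v)\notin E$. On the path of $f$ there is a first tile that $v$ does not visit. Then $v$ stays on one side of that tile. This is the upper side, since $v$ has position at least $j$ at instant $\tau$. Hence (i) holds.

Order the points by colour, and by abscissa within each colour. In a fixed band, both the colour and the tile then advance monotonically. The band therefore yields at most $G$ more boxes than it has tiles. There are $O(M/W)$ bands, and $M/W\le G$, so the number of boxes of width $W$ is
$$T_W+O(GM/W)=\tilde O(GM/W).$$
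Points with the same abscissa have the same instant, and so meet at most one tile of each band. This proves (iii).

For each width, one pass through the sweep finds the tiles and their visitors. A second pass locates the points and, at the first instant of each tile, looks up the positions of the visitors of its parent. These passes cost $\tilde O(M^2+WT_W+|F|)$. Writing down the boxes costs $\tilde O(GM+|F|)$, and forming $E$ costs $O(|F|w)$. □

The second construction computes selected entries of a $(\max,+)$-product. It uses the polynomial encoding of Alon et al. (1997). The idea of reducing exponents modulo a random prime and subtracting the false contributions is that of Chi et al. (2022). We need a version in which one factor is sparse.

**Lemma 3.** *Let $N=s^2$. Let $A$ be an $R\times s$ matrix and $B$ an $s\times s$ matrix, with entries that are blank or in $\{1,\ldots,N\}$. The matrix $A$ is given by its $Z$ nonblank entries. Suppose that each row of $B$ is divided into at most $w$ intervals, called runs, within which the nonblank entries differ by at most $K\ge1$. Put*
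$$C[c,u]=\max_\alpha\,\bigl(B[\alpha,u]-A[c,\alpha]\bigr),$$
*where terms with a blank are omitted and an empty maximum is $-\infty$. Suppose that at most $U\ge1$ entries are requested in each row of $C$. For any integer $P$ with $2K<P\le N$, they can be found in expected time*
$$\tilde O\bigl(P\lceil R/N\rceil N^{\mu/2}+RU+Z(w+UK/P)\bigr)$$
*and space $\tilde O(PN^{\mu/2}+RU+Z)$.*

**Proof.** Let $C_j$ be the product obtained after replacing each nonblank entry $z$ by $\lfloor z/2^j\rfloor$. This replacement preserves the hypothesis on runs. When $2^j>N$, each entry of $C_j$ is $0$ or $-\infty$. Finite entries satisfy $C_j-2C_{j+1}\in\{-1,0,1\}$.

It is therefore enough to perform $O(\log N)$ tests of the following kind on the rounded matrices, which we again call $A$ and $B$. Each request has an integer target $\gamma(c,u)$ of size $O(N)$, and we ask whether
$$B[\alpha,u]-A[c,\alpha]-\gamma(c,u)=0\quad\text{for some }\alpha . \tag{2}$$
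Indeed, a test with target $0$ decides finiteness. After that, $C_j$ is the largest of its three candidate values that passes the test.

Choose a uniformly random prime $p\in[P,2P]$. Over $\mathbb Q[\zeta]/(\zeta^p-1)$, multiply the matrices with entries $\zeta^{-A[c,\alpha]}$ and $\zeta^{B[\alpha,u]}$, blanks becoming zero. Taking $N$ rows at a time and using fast polynomial multiplication, this costs $\tilde O(P\lceil R/N\rceil N^{\mu/2})$. The coefficient of $\zeta^{\gamma(c,u)}$ in entry $(c,u)$ counts the $\alpha$ for which (2) holds modulo $p$. It remains to subtract the *false* solutions, for which the left side of (2) is a nonzero multiple of $p$.

Take a nonblank $A[c,\alpha]$ and a run of row $\alpha$ of $B$ containing a nonblank entry $\beta$. Put $\theta=\beta-A[c,\alpha]$. List the requests $(c,u)$ with $u$ in this run and
$$|\theta-\gamma(c,u)|>K,\qquad \theta-\gamma(c,u)\equiv d\pmod p\quad\text{for some }|d|\le K. \tag{3}$$
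Every false solution is listed, because $|\beta-B[\alpha,u]|\le K$ and $p>2K$. We check each listed case at once, and decrease the count if it is false.

The listing amounts to at most four orthogonal range queries on the triples $(u,\gamma,\gamma\bmod p)$ of row $c$. A range tree (Bentley, 1980) has nearly linear size and construction time, and answers a query in polylogarithmic time plus the length of the answer. Apart from the answers, the total cost is $\tilde O(RU+Zw)$.

Finally, fix a nonblank entry of $A$ and a request in its row; together they determine the run. If the first condition in (3) holds, the $2K+1$ integers $\theta-\gamma-d$ are nonzero and of size $O(N)$. They have $O(K\log N)$ prime factors in all, whereas $[P,2P]$ contains $\Omega(P/\log P)$ primes. The request is thus listed with probability $\tilde O(K/P)$. The expected total length of the answers is $\tilde O(ZUK/P)$, and they need not be stored. □

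## 4. Determination of minquantile lines

We now solve the level problem. By increasing $N$, assume that it is a large power of four. Let $K$ be the largest power of two not exceeding $N^{(4-\mu)/8}$, so that $K\le N^{1/8}$, and set
$$s=\sqrt N,\qquad t=s/K,\qquad w=t/K,\qquad M=t^2 .$$
All these numbers are powers of two, and $M/w=s$.

The algorithm has three phases:

1. Choice of thresholds,
2. Detection of critical probes,
3. Evaluation.

The first and third follow the sampling scheme of Clarkson (1995). In the second, the separate treatment of entries that change within a short period is borrowed from range mode algorithms (Vassilevska Williams and Xu, 2020). The new point is the grouping of probes and observations that allows Lemma 2 to feed Lemma 3.

*Phase 1: (Choice of thresholds).*

Select each probe independently with probability $N^{-1/2}$. Compute the profile of each selected probe by sorting the values $\ell_q(a_v)$. The number
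$$\Lambda=1+\max|y_q|+\max|a_v|\max|x_q|+\max|b_v|$$
exceeds every finite profile value. Let $\delta_m$ be the minimum of $\Lambda$ and the selected values $d_v(m)$. Call a probe $v$ *critical* if $d_v(m)<\delta_m$ for some $m$.

*Phase 2: (Detection of critical probes).*

Sweep the lines $\ell_q$, and insert each probe $v$ among the exchanges at the instant of $a_v$. This gives a sequence of $O(N^2)$ *events*. Let $\rho_v(q)$ be the position of $\ell_q$ at that instant. A pair $(q,k)$ with $1\le k\le N$ is a *witness* for $v$ if
$$(x_q,\,y_q-\delta_k)\text{ is strictly below the line }y=a_vx+b_v,\quad\text{and}\quad \rho_v(q)-k\ge i_v . \tag{4}$$
We search for witnesses in four steps.

*Step 1.* Divide the events into *periods* of $N/K$ consecutive events. Say that $q$ *moves* in a period if $\ell_q$ takes part in one of its exchanges. For each probe $v$ and each $q$ moving in its period, mark $v$ if $(q,\rho_v(q)-i_v)$ is a witness.

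Next group the periods, $s$ at a time, into *stages*. There are $O(N/t)$ stages, each with at most $Nt$ events. The remaining steps are carried out for one stage at a time. We number its periods from $1$ to at most $s$, and write $u_v$ for the period of $v$.

*Step 2.* Suppose that $q$ does not move in period $u$, and let $\eta$ be the number of exchanges involving $\ell_q$ in the earlier periods of the stage. Assign $(q,u)$ to the *arc* $\alpha=(q,\lfloor\eta/t\rfloor)$, and let $B[\alpha,u]$ be the position of $\ell_q$ during period $u$. All other entries of $B$ are blank.

There are at most $N+2Nt/t=3N$ arcs. The nonblank entries of a row of $B$ differ by less than $t$. The value of $\lfloor\eta/K\rfloor$ divides a row into at most $w$ runs, within which they differ by less than $K$.

Sort the arcs by $x_q$ and colour them in this order, $s$ arcs to a colour. At most $G=3s$ colours are needed.

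*Step 3.* Divide the probes of the stage into *batches* of at most $M$ probes with a common value of $\lfloor i_v/t\rfloor$. This requires at most $N/t+Nt/M=2N/t$ batches.

Consider one batch, and fix a probe $v_0$ in it. For each arc $\alpha$, belonging to observation $q$ say, fix a nonblank entry $\beta_\alpha$ of its row. For each $k\in\{1,\ldots,N\}$ with
$$|k-(\beta_\alpha-i_{v_0})|<2t, \tag{5}$$
create the point $(x_q,y_q-\delta_k)$, with label $(\alpha,k)$ and the colour of $\alpha$. Apply Lemma 2 to these $O(Nt)$ points and to the lines $y=a_vx+b_v$ of the batch.

For each pair $((\alpha,k),v)\in E$, mark $v$ if $B[\alpha,u_v]$ is nonblank and $B[\alpha,u_v]-k\ge i_v$. Discard $E$ and keep the boxes.

*Step 4.* For each colour and each width $W$, collect the boxes of this colour and width from *all* batches of the stage. They index the rows of a matrix $A$, whose columns are the arcs of this colour:
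$$A[c,\alpha]=\min\{k:(\alpha,k)\in F_c\}.$$
The entry is blank if there is no such $k$. Apply Lemma 3 to $A$ and the rows of $B$ of this colour, padded with blanks if necessary. Request $C[c,u_v]$ for every $v\in V_c$, and take
$$U=4W,\qquad P=4K\min(W,t)/w .$$
Note that $4K\le P\le4K^2$. Mark $v\in V_c$ if $C[c,u_v]\ge i_v$.

*Phase 3: (Evaluation).*

Compute the profiles of the marked probes. For each $m$, return the least value of $d_v(m)$ among the selected and marked probes, with a probe attaining it.

**Lemma 4.** *Phase 2 marks exactly the critical probes.*

**Proof.** The first condition in (4) says that $\ell_q(a_v)-b_v<\delta_k$. The second implies that $L_{i_v+k}(a_v)\le\ell_q(a_v)$. So a probe with a witness is critical. By Lemma 2(i), every mark is justified by a witness.

Conversely, let $d_v(k)<\delta_k$, and take $q$ with $\rho_v(q)=i_v+k$. Then $(q,k)$ is a witness. If $q$ moves in the period of $v$, Step 1 marks $v$.

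Otherwise $(q,u_v)$ is assigned to an arc $\alpha$ with $B[\alpha,u_v]=i_v+k$. Since $|B[\alpha,u_v]-\beta_\alpha|<t$ and $|i_v-i_{v_0}|<t$, condition (5) holds, and the point $(\alpha,k)$ is created for the batch of $v$. By Lemma 2(i), the pair $((\alpha,k),v)$ lies in $E$ or in a box $c$. In the first case Step 3 marks $v$. In the second, $A[c,\alpha]\le k$, so $C[c,u_v]\ge i_v$ and Step 4 marks $v$. □

**Theorem 1.** *The three phases solve the level problem of size $N$ in expected time $\tilde O(N^\lambda)$ and worst-case space $\tilde O(N^2)$. The output is always correct.*

**Proof.** If $\min_v d_v(m)$ is finite and is not attained by a selected probe, it is less than $\delta_m$. Its minimizers are then critical, and correctness follows from Lemma 4.

For fixed $m$, order the probes by $d_v(m)$. Those with $d_v(m)<\delta_m$ precede every selected probe, so their expected number is at most $\sqrt N$. Hence $O(N^{3/2})$ probes are selected or critical in expectation, and Phases 1 and 3 take expected time $\tilde O(N^{5/2})$.

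In Phase 2 the initial sweep costs $\tilde O(N^2)$. At most $2N/K$ observations move in a period, so Step 1 costs $O(N^3/K)$.

Now fix a stage. Step 2 costs $\tilde O(Ns)$. Since $s$ and $M$ are at most $N/K$, and $Ntw=MN/K$, Step 3 costs
$$\tilde O(sM+M^2+Ntw)=\tilde O(Ntw)$$
per batch. This is $\tilde O(N^2w)$ for the stage.

For Step 4, fix one of the $O(\log N)$ widths $W$. Let $R$ and $Z$ be the numbers of rows and nonblank entries of the matrices $A$, summed over the colours. In a batch, an arc has fewer than $4t$ points, all with the same abscissa and colour. By Lemma 2(iii) it occurs in $O(\min(t,M/W))$ boxes of width $W$. Summing over the batches, we obtain
$$R=\tilde O(Nst/W),\qquad Z=O\bigl(N^2\min(1,t/W)\bigr).$$
As $UK/P=w\max(1,W/t)$ and $st=sKw\le Nw$, it follows that
$$RU+Z(w+UK/P)=\tilde O(N^2w).$$
The coefficients of $N^{\mu/2}$ in Lemma 3, summed over the colours, amount to at most
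$$P\Bigl(\frac RN+G\Bigr)=\tilde O\Bigl(\frac{KW}{w}\cdot\frac{st}{W}+K^2s\Bigr)=\tilde O(K^2s).$$

A stage thus takes expected time $\tilde O(N^2w+K^2sN^{\mu/2})$. The $O(N/t)$ stages together take
$$\tilde O\bigl(N^3/K+K^3N^{1+\mu/2}\bigr).$$
By the choice of $K$, both terms are $\tilde O(N^\lambda)$. Since $\lambda>5/2$, this also bounds the other phases.

The events occupy $O(N^2)$ space, and one call of Lemma 2 needs $\tilde O(Ntw)$. The boxes of a stage occupy $\tilde O(N^2+Nst)$. Lemma 3 needs in addition $\tilde O(K^2N^{\mu/2})$. Each of these quantities is $\tilde O(N^2)$. □

**Theorem 2.** *For any $N$ points of $\mathbb R^2$, counted with multiplicity, $Q_m^*$ and an $m/N$-minquantile line can be found exactly, for all $m=1,\ldots,N$, in expected time $\tilde O(N^{(20+\mu)/8})$ and space $\tilde O(N^2)$. In particular, expected time $O(N^{2.891})$ suffices.*

**Proof.** Apply Theorem 1 to the two level problems of Lemma 1. As $\mu$ decreases to $25/8$, the exponent tends to $185/64<2.891$. □

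**Remark 1.** The bound of Alman et al. (2025) gives $O(N^{2.907})$. The algorithm of Strassen (1969), for which $\mu=1+\log_27$, gives $O(N^{2.976})$.

## 5. Determination in linear space

The space requirement of Carrizosa and Plastria (1995) can be recovered at the price of half the gain in the exponent.

**Theorem 3.** *For any $N$ points of $\mathbb R^2$, counted with multiplicity, the output of Theorem 2 can be found exactly in expected time $\tilde O(N^{(44+\mu)/16})$ and worst-case space $O(N)$. In particular, expected time $O(N^{2.946})$ suffices.*

**Proof.** It is enough to compute the minima $D_m$ of Lemma 1, with minimizing probes. Choose a power of two $W$ of order $\sqrt N/(\log N)^{\kappa}$. Here the constant $\kappa$ is so large that Theorem 1 solves a level problem of size $4W$ in space $O(N)$.

Sweep the $N$ lines, with walls of width $W$ satisfying (1). Write band $I$ as the positions $z_I+1,\ldots,z_{I+1}$. For each band, keep a list of the lines that have visited it since its last *reset*, together with the abscissa of that reset. Reset the list to the current occupants at every $W$th exchange across the walls of the band. Each list has at most $2W$ members, so the lists occupy $O(N)$ space. By (1) there are $\tilde O(N^2/W^2)$ resets.

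For each pair of bands $I\le J$, the resets of bands $I$, $J$ and $J+1$ divide the instants into intervals. Band $J+1$ is ignored if it does not exist. At the end of each interval, before any list is reset, we solve one subproblem. A band takes part in $O(N/W)$ such triples, so there are $\tilde O((N/W)^3)$ subproblems.

Fix a subproblem, and let $\Xi$ be the closed range of abscissae covered by its instants. Let $S$ be the union of the lists of bands $J$ and $J+1$. Every line outside $S$ stays on one side of these two bands. Let $g$ be the number of such lines below them; it is found from the current positions of the members of $S$. Writing $L^S$ for the levels of $S$, we have
$$L_j(a)=L^S_{j-g}(a)\qquad\text{for }a\in\Xi\text{ and }j\text{ in band }J\text{ or }J+1. \tag{6}$$

In the same way, the levels in band $I$ agree on $\Xi$ with known levels of its own list. Sweeping that list alone therefore produces $O(W^2)$ exact probes $(a,L_j(a),j-1)$, with $j$ in band $I$ and $a\in\Xi$. We include the cases where $a$ is $0$ or a finite endpoint of $\Xi$, so that every breakpoint of $L_j$ in $\Xi$ is covered.

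Replace each $i_v$ by $i_v-z_I$, and solve the level problem for these probes and the lines $S$. It has size $4W$. Suppose that
$$z_J-z_I<m\le z_{J+1}-z_I. \tag{7}$$
Then each original index satisfies $z_J<i_v+m<z_{J+1}+W$. So $j=i_v+m$ lies in band $J$ or $J+1$, or else exceeds $N$. In the latter case no line lies above these bands, and both sides of (6) are $+\infty$.

Hence $d_v(m)$ equals the profile of the modified probe at $m+z_I-g$, an index between $1$ and $|S|$. We use the answers of the subproblem to update the running minima for the values $m$ in (7).

As $J$ varies, (7) covers $1\le m\le N-z_I$. For larger $m$, the probes of band $I$ have $d_v(m)=+\infty$. For each pair $I\le J$, the ranges $\Xi$ cover $\mathbb R$. Thus every finite profile value required by Lemma 1 is considered, and only exact probes are used.

The subproblems are solved one at a time, in total expected time
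$$\tilde O\bigl((N/W)^3W^\lambda\bigr)=\tilde O\bigl(N^{(3+\lambda)/2}\bigr).$$
Finally, $(3+\lambda)/2=(44+\mu)/16$, which tends to $377/128<2.946$ as $\mu$ decreases to $25/8$. □

## 6. Concluding remarks and extensions

The robust minimum scale line of Carrizosa and Plastria (1995) is a minquantile line for an $m$ that minimizes
$$\sqrt{Q_m^*}\,\big/\,\Phi^{-1}\bigl((N+m)/2N\bigr),\qquad N/2\le m<N .$$
Given a table of the normal quantiles, this choice costs $O(N)$ further operations. Theorems 2 and 3 therefore hold for that estimator too.

Since the method relies on fast matrix multiplication, its interest is asymptotic. Even with $\mu=3$ our analysis would stop at the exponent $23/8$, and we have no reason to believe this optimal.

We have not obtained a deterministic subcubic algorithm, nor a bound subcubic in the number of distinct points under arbitrary frequencies. The extension to multiple regression also remains open. There both faces of an optimal slab may carry several observations, so that a single probe no longer determines the slab.
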